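# Stochastic tree ensembles can diverge

Claude

*Autonomous unpublished manuscript*

**Abstract.** XBART fits a sum of $L$ regression trees by repeatedly discarding one tree and growing a replacement on the residuals of the others. This paper asks whether that recursion is stable and shows that it need not be. For every $L\ge10$ there are regression problems with binary predictors and Gaussian errors on which the large-sample squared error grows geometrically with the number of sweeps. The growth factor per sweep is asymptotic to $L/(3\log L)$. For discrete predictors this is the worst possible, up to the factor 3. There is also a predictor matrix on which the XBART Markov chain has no stationary distribution, whatever the response. The known stationarity theorem, which concerns a variant that redraws all leaves jointly, therefore does not extend to the algorithm itself. Finally, bounding the prior variance of the leaves makes the chain geometrically ergodic on every data set.

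## 1 Introduction

Additive models are commonly fitted by backfitting, in which each component is refitted in turn to the residuals of the others. Two classical arguments show that this is safe. If each component has a fixed symmetric smoother with eigenvalues in $[0,1]$, the iteration converges (Buja et al., 1989). If each update preserves a proper posterior, the iteration is a Markov chain with that posterior as a stationary distribution (Hastie and Tibshirani, 2000). The second argument covers Bayesian additive regression trees, or BART (Chipman et al., 2010).

Neither argument covers XBART (He et al., 2019; He and Hahn, 2023). Like the Additive Groves of Sorokina et al. (2007), XBART regrows each tree from its root, looking one split ahead, so a new tree may fit worse than the one it replaces. The method is nevertheless fast and accurate in experiments, and it supplies the default initialization in the `stochtree` package (Herren et al., 2025). As theoretical support, He and Hahn (2023, Theorem 2) prove that a modified algorithm has a stationary distribution. The modification redraws all leaf parameters jointly before every tree update, which reduces the chain to a finite state space. In the unmodified algorithm, the leaf values of each tree feed into the next $L-1$ trees. Can this feedback amplify itself?

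This paper shows that it can, with the usual split criterion, null cutpoint and variance updates, and with or without a limit on depth. Section 2 states the algorithm, and Section 3 constructs a problem on which each new tree steers the choice of its successor. Section 4 shows that the error then grows exponentially and determines the order of the worst possible growth factor. Section 5 proves that the chain can lack a stationary distribution, and that truncating one prior restores it.

Several ingredients are familiar. Switching among stable linear systems can produce instability (Liberzon, 2003). Greedy trees overlook interactions that have no marginal signal, and find them when lower-order terms lead the way (Tan, Klusowski and Balasubramanian, 2024). Large samples on a fixed discrete covariate space were used by Tan, Ronen, Saarinen and Yu (2024) to prove slow convergence of a BART sampler. Hobert and Casella (1998) study Gibbs chains that lack a stationary distribution because the joint density is improper, whereas all priors here are proper. To our knowledge, no earlier result proves or disproves stability of the unmodified XBART chain.

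## 2 A recursion for the fitted trees

This section restates Algorithms 2 and 3 of He and Hahn (2023) for Gaussian regression. As in those algorithms, all predictors are considered at every node. The data are $(\mathbf X,y)$, with $n$ rows. We write $\langle u,v\rangle=n^{-1}\sum_iu_iv_i$ and $\|u\|^2=\langle u,u\rangle$, evaluating functions at the rows of $\mathbf X$. The hyper-parameters $\alpha\in(0,1)$, $\beta\ge0$ and $a_\sigma,b_\sigma,a_\tau,b_\tau>0$ are arbitrary and fixed.

### 2.1 Updating a single tree

GrowFromRoot takes a residual vector $r$ and variances $\sigma^2,\tau$. For a node with $N$ observations and residual sum $s$, put
$$
m(N,s)=\Big(1+\frac{N\tau}{\sigma^2}\Big)^{-1/2}\exp\Big\{\frac{s^2}{2\sigma^2(N+\sigma^2/\tau)}\Big\}.
$$
Let $\mathcal C$ be the set of candidate cutpoints at a node of depth $d$. Each candidate has two nonempty children and weight $m(N_1,s_1)m(N_2,s_2)$. The null cutpoint, which stops growth, has weight $|\mathcal C|\{(1+d)^\beta/\alpha-1\}m(N,s)$. One option is drawn in proportion to these weights. Growth also stops if there are no candidates, if the node is smaller than a fixed minimum size, or at a maximum depth $D\in\{2,3,\dots,\infty\}$.

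Each leaf receives a Gaussian value with mean $s/(N+\sigma^2/\tau)$ and variance $\sigma^2/(N+\sigma^2/\tau)$. Given a tree with $B$ leaves, the output is therefore $g=Hr+\xi$, with $\xi$ centered Gaussian. If $P$ is the projection that averages within leaves, then $0\preceq H\preceq P$ and
$$
\|H\|\le\frac{n\tau}{n\tau+\sigma^2},\qquad \|P-H\|\le\frac{\sigma^2}{\tau},\qquad \mathbb E\|\xi\|^2\le\min\Big(\tau,\frac{B\sigma^2}{n}\Big).\tag{1}
$$

Let $\Delta=s_1^2/N_1+s_2^2/N_2-s^2/N$ be the least squares *gain* of a candidate. Since $0\le s^2/N-s^2/(N+\sigma^2/\tau)\le(s/N)^2\sigma^2/\tau$, the log odds of the candidate against the null cutpoint are
$$
\frac{\Delta}{2\sigma^2}+\frac12\log\frac{1+N\tau/\sigma^2}{(1+N_1\tau/\sigma^2)(1+N_2\tau/\sigma^2)}+O\Big(1+\frac{\max_i(s_i/N_i)^2}{\tau}\Big).\tag{2}
$$
With $p$ binary predictors, the implied constant depends only on $p,\alpha,\beta$.

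### 2.2 Tree ensembles

Number the tree updates $t=1,2,\dots$. Let $g_t$ be the output of update $t$, and let $g_{1-L},\dots,g_0$ be the initial trees. The input of update $t$ and the residual it leaves are
$$
r_t=y-\sum_{k=1}^{L-1}g_{t-k}=e_{t-1}+g_{t-L},\qquad e_t=y-\sum_{k=0}^{L-1}g_{t-k}=r_t-g_t.\tag{3}
$$
A *sweep* consists of $L$ updates, and the fit after sweep $k$ is $f^{(k)}=g_{(k-1)L+1}+\dots+g_{kL}$.

The residual variance is redrawn after every update, and the leaf variance after every sweep:
$$
\sigma_t^2=\zeta_t\,\frac{n\|e_t\|^2+b_\sigma}{n+a_\sigma},\qquad \tau=\zeta'\,\frac{\sum\mu^2+b_\tau}{B'+a_\tau}.\tag{4}
$$
The sum runs over the values $\mu$ of all $B'$ leaves of the forest. The variables $1/\zeta_t$ and $1/\zeta'$ are independent Gamma draws with mean one and shapes $n+a_\sigma$ and $B'+a_\tau$. All results also hold when both shapes are halved, which gives the exact conjugate updates.

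By the *null start* we mean that every initial tree is the constant $\bar y/L$, that $\sigma_0^2$ is the sample variance of $y$, and that initially $\tau=\sigma_0^2/L$.

## 3 A regression problem with unstable backfitting

The construction has two parts. First we find directions $a_t$ such that backfitting diverges if update $t$ projects onto $a_t$. Then we design predictors that lead GrowFromRoot to choose those directions in that order. Throughout this section $L\ge10$.

### 3.1 An unstable linear recursion

Suppose that $g_t=c_ta_t$, where the $a_t$ are unit vectors with $\langle a_t,a_{t-k}\rangle=\rho_k$. Ignoring the response, the noise and the shrinkage, (3) gives $\sum_{k=0}^{L-1}\rho_kc_{t-k}=0$. We choose correlations for which this recursion has a growing solution.

Among the angles $(4j-1)\pi/(2L)\le3\pi/20$, $j=1,2,\dots$, let $\phi$ be one nearest to $\{\log L/(3L)\}^{1/2}$. Such angles exist because $L\ge10$. Define
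$$
\rho_0=1,\qquad \rho_k=\tfrac12\cos k\phi\quad(k\ne0),\qquad F(z)=\sum_{k=0}^{L-1}\rho_kz^k.\tag{5}
$$

**Lemma 1 (Dominant root).** *There is $\lambda\in(1,5/4)$ such that $1/\lambda$ is a simple zero of $F$ and every other zero has larger modulus. The number $\gamma_L=\lambda^{2L}$ satisfies $\gamma_L\sim L/(3\log L)$ as $L\to\infty$.*

The proof is in Appendix A. For example, $\gamma_{10}\approx1.65$.

### 3.2 The data generating process

Two constants will be chosen below: a small $\eta>0$ and a large multiple $J$ of $L$.

*Predictor variables.* There are $p=2(J+4L)$ predictors with values $\pm1$, arranged in pairs $(u_j,v_j)$. We call $u_j$ a *key* and put $a_j=u_jv_j$. For $t>J+4L$, set $(u_t,v_t)=(u_{t-4L},v_{t-4L})$. Thus the first $J$ pairs occur once, the remaining pairs repeat cyclically, and any $4L$ consecutive indices refer to distinct pairs.

A base distribution is defined as follows. Draw $U$ uniformly from $[0,2\pi]$. Given $U$, let $a_1,\dots,a_{J+4L}$ be independent signs with means $\cos(j\phi+U)$. Let the keys be fair signs, independent of each other and of the $a_j$. Write $\mathbb E_0$ for expectation under this distribution and $w_0$ for its density relative to the uniform distribution. Then $w_0$ is strictly positive and depends only on the $a_j$. Since $4L\phi\in2\pi\mathbb Z$,
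$$
\mathbb E_0a_t=0,\qquad \mathbb E_0a_sa_t=\rho_{t-s}\quad\text{for }|t-s|<4L.
$$
The Gram matrix of $a_1,\dots,a_{J+4L}$ is $\frac12I+\frac12[\cos((i-j)\phi)]_{i,j}\succeq\frac12I$.

*Mean function.* Put $c_t=\eta\lambda^t$ and $W_t=\{j\ge1:t-L<j\le t\}$, and let
$$
\psi_t=\sum_{j\in W_t}\rho_{t-j}c_j.
$$
Lemma 1 gives $\psi_t=0$ for $t\ge L$. Let $f_0$ be the linear combination of the $a_j$ with $\mathbb E_0f_0a_t=\psi_t$ for all $t\ge1$. The bound on the Gram matrix gives $\mathbb E_0f_0^2\le2\sum_{t<L}\psi_t^2$.

*Scales.* For $t\ge0$ define
$$
\nu_t=1+\mathbb E_0\Big(f_0-\sum_{j\in W_t}c_ja_j\Big)^2,\qquad V=\sum_{i,j=0}^{L-1}\rho_{i-j}\lambda^{-i-j}\ge\tfrac12.
$$
The number $\nu_t$ will be the limit of $\sigma_t^2$. For $t\ge2L$ we have $\nu_t=1+\mathbb E_0f_0^2+Vc_t^2$. For $t<2L$ we have $\nu_t=1+O(\eta^2)$, uniformly in $J$. We may therefore fix $\eta$ so that $|\nu_t-1-Vc_t^2|\le0.01$ for all $t$ and $J$. Then fix $J$ with $Vc_{J-1}^2\ge100$, and put
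$$
\kappa_t=(1+Vc_{t-1}^2)^{1/2}\quad(1\le t\le J),\qquad \kappa_t=\lambda^{t-J}\kappa_J\quad(t>J).
$$
These choices give
$$
1<\frac{\kappa_{t+1}}{\kappa_t}\le\lambda,\qquad \frac{\kappa_t^2}{\nu_{t-1}}\in[0.9,1.1],\qquad \frac{\kappa_t^2}{Vc_{t-1}^2}\in[0.9,1.1]\ \text{ for }t>J.\tag{6}
$$
The ratio $\kappa_{t+1}/c_t$ is constant for $t\ge J$.

*The model.* Let $\delta=(2\log n/n)^{1/2}$ and define
$$
w_n=w_0-\delta\sum_{j=1}^{J+4L}\frac{\kappa_{j+1}}{c_j}\,a_ju_{j+1},\qquad f_n=\frac{w_0f_0+\delta\kappa_1u_1}{w_n}.\tag{7}
$$
For large $n$, $w_n$ is a positive density. The predictors $\mathrm x$ have density $w_n$, and $Y\mid\mathrm x\sim\mathrm N(f_n(\mathrm x),1)$. Note that $w_n\to w_0$ and $f_n\to f_0$.

A *monomial* is a product, possibly empty, of distinct variables among the $a_j$ and $u_j$. Monomials form an orthonormal basis under the uniform distribution, so their moments can be read from (7). If $\chi$ contains no key, then $\mathbb E\chi=\mathbb E_0\chi$ and $\mathbb EY\chi=\mathbb E_0f_0\chi$. If $\chi$ contains a key, then $\mathbb E\chi$ and $\mathbb EY\chi$ vanish, with only these exceptions:
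$$
\mathbb E[a_tu_{t+1}]=-\delta\kappa_{t+1}/c_t\quad(t\ge1),\qquad \mathbb E[Yu_1]=\delta\kappa_1.\tag{8}
$$

### 3.3 Sampling cutpoints

We will show that the trees and their inputs track
$$
G_t=c_ta_t+\delta\kappa_tu_t,\qquad R_t=Y-\sum_{j\in W_t,\ j<t}G_j.\tag{9}
$$

**Proposition 1.** *Fix $t\ge1$, and let $x$ be any predictor other than $u_t,v_t$. With the convention $\kappa_0=0$, the following hold.*

*(a) The four cells of $(u_t,v_t)$ have probability $1/4$ each. Moreover, $\mathbb E[R_t\mid u_t,v_t]=G_t$ and $\mathbb E[x\mid u_t,v_t]=O(\delta)$.*

*(b) $\operatorname{Cov}(u_t,R_t)=\delta\kappa_t$, $\operatorname{Cov}(v_t,R_t)=0$ and $|\operatorname{Cov}(x,R_t)|\le\delta\kappa_{t-1}$.*

*(c) $|\operatorname{Cov}(v_t,R_t\mid u_t)|=c_t$ and $\operatorname{Cov}(x,R_t\mid u_t)=O(\delta)$.*

*(d) $|\operatorname{Cov}(x,R_t\mid u_t,v_t)|\le\delta\kappa_{t+1}+O(\delta^2)$.*

*For $t>L$, the same statements hold with $Y$ replaced by zero in (9).*

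**Remark.** Subtracting $G_t$ removes the residual's correlation with $u_t$ and creates one with $u_{t+1}$. This weak signal is detected at the root of the next tree. It is missed in the leaves of the current tree, each of which holds only a quarter of the data.

*Proof.* All predictors, all $a_j$ and $Y$ have mean zero. For any key $u$ and any $i,j$, (8) gives
$$
\mathbb E[uG_j]=\delta\big(\kappa_j\mathbf 1\{u=u_j\}-\kappa_{j+1}\mathbf 1\{u=u_{j+1}\}\big),\qquad \mathbb E[v_iG_j]=\mathbb E[v_iY]=0.\tag{10}
$$
Here $u=u_j$ means that the two are the same predictor. For the second statement, note that $v_ia_j$ contains a key and an even number of $a$-factors, while $v_iu_j$ either equals $a_i$ or contains two keys.

Put $Z=R_t-G_t$ and $\ell=\min W_t$. The sum of (10) over $W_t$ telescopes, so
$$
\mathbb E[uZ]=\delta\big(\kappa_1\mathbf 1\{u=u_1\}-\kappa_\ell\mathbf 1\{u=u_\ell\}+\kappa_{t+1}\mathbf 1\{u=u_{t+1}\}\big),\qquad \mathbb E[v_iZ]=0.\tag{11}
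$$
If $\ell=1$, the first two terms cancel. Otherwise $u_1,u_\ell,u_t,u_{t+1}$ are distinct. Adding (10) with $j=t$ proves (b).

For (a), the cells are equally likely because $u_t,v_t,a_t$ are centered. The variable $Z$ is centered, and by (11) it is orthogonal to $u_t$ and $v_t$. Since $u_{t+1}$ is not among the keys indexed by $W_t$,
$$
\mathbb E[a_tZ]=\psi_t-\sum_{j\in W_t}\rho_{t-j}c_j=0.
$$
Hence $\mathbb E[Z\mid u_t,v_t]=0$. Each of $x,xu_t,xv_t,xa_t$ contains a key and so has mean $O(\delta)$. This completes (a).

For (d), expanding the indicator of a cell gives
$$
\operatorname{Cov}(x,R_t\mid u_t,v_t)=\mathbb E[xZ]\pm\mathbb E[xa_tZ]\pm\mathbb E[xu_tZ]\pm\mathbb E[xv_tZ].
$$
The monomials $xu_t$ and $xv_t$ contain two keys. They are orthogonal to $Y$ and to every $a_j$, and their products with any $u_j$ have mean $O(\delta)$. The last two terms are therefore $O(\delta^2)$. There are two cases for the first two terms.

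- If $x=u_i$, then $|\mathbb E[xZ]|\le\delta\kappa_{t+1}$ by (11). Also $\mathbb E[xa_tZ]=0$, because $u_ia_t$ is orthogonal to $Y$ and to all $a_j$ and $u_j$.
- If $x=v_i$, then $\mathbb E[xZ]=0$. The monomial $xa_t=u_ia_ia_t$ is orthogonal to $Y$. Its product with $a_j$ has nonzero mean only if $a_i=a_j=a_{t+1}$, which is impossible for $j\in W_t$. Its product with $u_j$ has nonzero mean only if $u_j=u_i$, and that mean is $\rho_{t-j}$. Thus $|\mathbb E[xa_tZ]|\le\delta\kappa_t/2$.

This proves (d). Part (c) follows from (a), (d) and the law of total covariance. Finally, if $t>L$ then $\psi_t=0$, and replacing $Y$ by zero only deletes the first term of (11). $\square$

The next lemma transfers these calculations to the algorithm. Put $\varepsilon=n^{-1/2}(\log n)^{1/4}$, so that $n^{-1/2}\ll\varepsilon\ll\delta$.

**Lemma 2 (One update).** *Fix $t$, and let $R_t$ be either version in Proposition 1. Suppose that, for every monomial $\chi$,*
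$$
\langle\chi,1\rangle=\mathbb E\chi+o_p(\varepsilon),\qquad \langle\chi,r\rangle=\mathbb E[\chi R_t]+o_p(\delta).
$$
*Suppose also that $\log\tau=O_p(1)$ and that $\kappa_t^2/\sigma^2$ converges in probability to a point of $[0.9,1.1]$. Then, with probability tending to one, GrowFromRoot applied to $r$ splits the root on $u_t$, splits both children on $v_t$, and stops. Uniformly on $\{-1,1\}^p$, its output is*
$$
g=\sum_{\chi\in\{1,u_t,v_t,a_t\}}\langle\chi,r\rangle\chi+o_p(\varepsilon).\tag{12}
$$

*Proof.* Consider a node of the stated tree at depth $d\le2$. By part (a), it has $N=2^{-d}n(1+o_p(1))$ observations, and every candidate splits it asymptotically in half. The gain of predictor $x$ is $N\,\widehat{\operatorname{Cov}}(x,r)^2/\widehat{\operatorname{Var}}(x)$, where the sample moments are taken within the node. The sample variance tends to one. The sample covariance is within $o_p(\delta)$ of the corresponding covariance in Proposition 1. If the latter is $\delta z$ with $z$ bounded, the log odds (2) are
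$$
\Big(\frac{z^2}{2^d\sigma^2}-\frac12+o_p(1)\Big)\log n.
$$

1. At the root, part (b) shows that the limiting coefficient for $u_t$ is at least $0.4$ and strictly exceeds that of every other predictor.
2. At depth one, part (c) gives positive log odds of order $n$ for $v_t$, and log odds $O_p(\log n)$ for every other candidate.
3. At depth two, part (d), (6) and Lemma 1 bound every limiting coefficient by $\frac14(\frac54)^2(1.1)-\frac12<0$.

This proves the claim about the tree. Each leaf value differs from the leaf average of $r$ by $O_p(n^{-1/2})$, and each leaf contains a fraction $1/4+o_p(\varepsilon)$ of the data. Equation (12) follows. $\square$

## 4 Growth of the fitting error

### 4.1 Exponential divergence

**Theorem 1.** *Let $L\ge10$, and run XBART from the null start on $n$ independent observations from model (7). For every fixed $k\ge2$, as $n\to\infty$,*
$$
\|f^{(k)}-f_n\|^2\ \xrightarrow{\ p\ }\ \mathbb E_0f_0^2+V\eta^2\gamma_L^{\,k},
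$$
*where $\gamma_L>1$ and $\gamma_L\sim L/(3\log L)$. For fixed $1\le I_0<I$, the squared error of the XBART estimator $\bar f=(I-I_0)^{-1}\sum_{k=I_0+1}^If^{(k)}$ converges in probability to a limit of at least $\eta^2\gamma_L^{\,I}/(2I^2)$. The out-of-sample squared errors have the same limits.*

*Proof.* By Chebyshev's inequality, the sample means of $\chi$ and $Y\chi$ are within $O_p(n^{-1/2})$ of their expectations for every monomial $\chi$. In particular, the initial trees are $o_p(\varepsilon)$. Also $\sigma_0^2\to\nu_0$ in probability.

We show by induction that $g_t=G_t+o_p(\varepsilon)$ uniformly, that this tree has four leaves with probability tending to one, and that $\sigma_t^2\to\nu_t$ in probability. Suppose this holds before update $t$. Then $\langle\chi,r_t\rangle=\mathbb E[\chi R_t]+o_p(\varepsilon)$. The condition of Lemma 2 on $\sigma^2$ follows from (6). The current $\tau$ is either the initial value or a draw (4) from $4L$ leaves with convergent values, so $\log\tau=O_p(1)$.

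Lemma 2 and Proposition 1(a) now give the first two claims for $g_t$. The law of large numbers gives $\|e_t\|^2\to\nu_t$, and $\zeta_t\to1$, so $\sigma_t^2\to\nu_t$.

Thus $f^{(k)}\to\sum_{j\in W_{kL}}c_ja_j$ uniformly, in probability. For $k\ge2$, this limit is orthogonal to $f_0$ under $\mathbb E_0$ and has mean square $Vc_{kL}^2=V\eta^2\gamma_L^k$.

The limit of $\bar f$ is also orthogonal to $f_0$. It is a nonnegative combination of the $a_j$ in which the coefficient of $a_{IL}$ is at least $c_{IL}/I$. The lower bound on the Gram matrix finishes the proof. $\square$

**Remark.** The model depends on $n$ only so that the null cutpoint stops the trees at depth two. If $D=2$, then $\delta$ can be a small constant. Indeed, $\kappa_{t+1}/c_t$ is bounded, so the $O(\delta)$ term in Proposition 1(c) is at most $C\delta c_t$ uniformly in $t$. Parts (b) and (c) then select the same trees, part (a) gives $g_t\to G_t$, and the limiting squared error is again of order $\gamma_L^k$.

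### 4.2 An upper bound of the same order

Let $\theta>0$ solve $\theta(1+\theta)^{L-1}=1$, and put $\Gamma_L=(1+\theta)^L=1+1/\theta$. Taking logarithms shows that $\theta\sim(\log L)/L$. Hence $\Gamma_L\sim L/\log L\sim3\gamma_L$.

**Theorem 2.** *Fix $L\ge1$. Consider any sequence of data sets in which $\|y\|=O_p(1)$ and $\mathbf X$ has $o(n)$ distinct rows. From the null start, for every fixed $k$,*
$$
\|y-f^{(k)}\|^2\le\Gamma_L^{\,k}\|y\|^2+o_p(1).
$$

*Proof.* Every tree has $o(n)$ leaves. Induction using (1) and (4) shows that $\|g_t\|$ and $\sigma_t$ are $O_p(1)$ and that $\|\xi_t\|=o_p(1)$. Since $0\preceq H\preceq I$, we have $\|Hr\|^2+\|(I-H)r\|^2\le\|r\|^2$. By (3),
$$
\|g_t\|^2+\|e_t\|^2\le\|r_t\|^2+o_p(1)\le(1+\theta)\|e_{t-1}\|^2+(1+1/\theta)\|g_{t-L}\|^2+o_p(1).
$$
It follows that
$$
\Phi_t=\|e_t\|^2+\sum_{j=0}^{L-1}(1+\theta)^j\|g_{t-j}\|^2
$$
satisfies $\Phi_t\le(1+\theta)\Phi_{t-1}+o_p(1)$. Finally, $(1+1/L)^{L-1}\le L$ implies $\theta\ge1/L$, so
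$$
\Phi_0=\|y-\bar y\|^2+\bar y^2/(L\theta)^2\le\|y\|^2.\qquad\square
$$

## 5 Stationarity of the unmodified algorithm

In this section the data are fixed and the number of sweeps grows. The state of the chain is the forest, with its leaf values, at the end of a sweep. By (4), the variances are fresh draws given this state. Including them in the state therefore has no effect on the existence of a stationary distribution.

### 5.1 Sampled leaf variance

**Theorem 3.** *For every $L\ge10$, every $D\in\{2,3,\dots,\infty\}$ and every choice of hyper-parameters, there is a binary predictor matrix $\mathbf X$ such that, for every $y\in\mathbb R^n$, the XBART chain has no stationary probability distribution.*

At fixed $n$, each update has some chance of leaving the pattern of Section 3, so Theorem 1 alone does not give this conclusion. The proof compares the probability of reaching a large scale with the time needed to return from it.

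Choose $\mathbf X$ so that the count of each point of $\{-1,1\}^p$ is within one of its expected count under $w_n$. For $S>0$, let $\mathcal G(S)$ be the set of states in which, for each $l=1,\dots,L$, the $l$-th tree has the four cells of $(u_{J+l},v_{J+l})$ as its leaves and is uniformly within $S\varepsilon$ of $SG_{J+l}$. Put
$$
\mathcal G_S=\bigcup_{S'\ge S}\mathcal G(S'),\qquad S_0=n(1+\|y\|+b_\sigma+b_\tau).
$$

**Lemma 3 (Doubling).** *There is an integer $k_0$ such that the following holds for all sufficiently large $n$, all $y$ and all $S\ge S_0$. From any state in $\mathcal G_S$, the chain is in $\mathcal G_{2S}$ after $k_0$ sweeps with probability at least $3/4$.*

**Lemma 4 (Slow return).** *For all sufficiently large $n$ and every $y$, there is $c>0$ such that the following holds for all sufficiently large $S$. From any state in $\mathcal G_S$, with probability at least $c$, the chain stays outside $\mathcal G_S$ for the next $\lfloor cS\rfloor$ sweeps.*

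The proofs are in Appendices B and C. Lemma 3 uses the fact that, with both variances sampled, the algorithm behaves in the same way at all large scales. Lemma 4 uses states in which very large trees cancel one another. In such a state $\sigma$ falls to order one, and the trees then move by order one per sweep.

*Proof of Theorem 3.* Fix $n$ large enough for both lemmas. Suppose that $\Pi$ is stationary, and let $(\mathcal F_k)$ be the chain started from $\Pi$.

1. In one sweep, every admissible forest has positive probability and its leaf values have a positive density. Hence $\Pi(\mathcal G_{S_0})>0$.

2. Stationarity and Lemma 3 give
$$
\Pi(\mathcal G_{2^jS_0})\ge(3/4)^j\,\Pi(\mathcal G_{S_0}),\qquad j\ge0.
$$

3. For large $S$, put $N=\lfloor cS\rfloor$. The $N$ events
$$
\{\mathcal F_k\in\mathcal G_S,\ \mathcal F_{k+1}\notin\mathcal G_S,\dots,\mathcal F_N\notin\mathcal G_S\},\qquad 0\le k<N,
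$$
are disjoint. By Lemma 4, each has probability at least $c\,\Pi(\mathcal G_S)$. Hence $\Pi(\mathcal G_S)=O(1/S)$.

Taking $S=2^jS_0$ gives $(3/4)^j=O(2^{-j})$, a contradiction. $\square$

**Remark.** Depth two cannot be reduced to depth one. For stumps, GrowFromRoot samples the exact full conditional. With the conjugate variance updates, XBART is then a Gibbs sampler for a proper posterior.

### 5.2 Bounded leaf variance

**Theorem 4.** *Suppose that $\tau$ is fixed at $\bar\tau<\infty$, or that its distribution in (4) is truncated to $(0,\bar\tau]$, while $\sigma^2$ is sampled as before. Then for every data set, every $L$ and every maximum depth, the XBART chain has a unique stationary distribution. From every initial state, it converges to that distribution geometrically in total variation.*

*Proof.* We use Harris' theorem in the following form (Hairer and Mattingly, 2011). Suppose a kernel $K$ and a finite function $U\ge0$ satisfy $KU\le\varrho U+C$ with $\varrho<1$. Suppose also that, on each sublevel set of $U$, the measures $K(x,\cdot)$ dominate a common nonzero measure. Then $K$ has a unique stationary distribution $\Pi$, and $\|K^k(x,\cdot)-\Pi\|_{TV}\le C'(1+U(x))\varrho_1^k$ for some $C'<\infty$ and $\varrho_1<1$.

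Take $U$ to be the sum of the norms of the $L$ trees.

1. *Drift.* Put $\pi_t=n\bar\tau/(n\bar\tau+\sigma_{t-1}^2)$. By (1) and (3),
$$
\|g_t\|\le\pi_t\|g_{t-L}\|+\pi_t\|e_{t-1}\|+\|\xi_t\|.
$$
Condition on the history just before $\sigma_{t-1}^2$ is drawn. Since $\sigma_{t-1}^2\ge\zeta_{t-1}b_\sigma/(n+a_\sigma)$, we have $\mathbb E\pi_t\le\varrho$ for a constant $\varrho<1$. Since $\mathbb E\zeta_{t-1}^{-1}=1$,
$$
\|e_{t-1}\|\,\mathbb E\pi_t\le\frac{n\bar\tau(n+a_\sigma)\|e_{t-1}\|}{n\|e_{t-1}\|^2+b_\sigma},
$$
which is bounded. Also $\mathbb E\|\xi_t\|\le\sqrt{\bar\tau}$. Summing over a sweep gives $KU\le\varrho U+C$.

2. *Minorization.* Suppose the current trees have bounded norms. Their leaf values are then bounded, because every leaf contains an observation. With probability bounded below, the variances lie in a fixed compact subset of $(0,\infty)$. The next tree then stops at its root with probability bounded below, and its value has a density bounded below on $[-1,1]$. Such an update keeps the norms bounded. Repeating the argument $L$ times shows that $K(x,\cdot)$ dominates a fixed multiple of the uniform distribution on root-only forests with values in $[-1,1]^L$. $\square$

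**Remark.** He et al. (2019) held $\tau$ fixed, and He and Hahn (2023) introduced its sampling. Theorems 3 and 4 show that this change removes a guarantee of stationarity. Bounding $\tau$ does not protect the early sweeps, since the proof of Theorem 1 needs only $\log\tau=O_p(1)$.

## 6 Discussion

Apart from its noise, each XBART update applies a contraction to its input. The instability arises because the contraction depends on the input and changes from one sweep to the next. The joint leaf draw in the theorem of He and Hahn removes this feedback: given the forest and the variances, the mean of the redrawn fit has norm at most $\|y\|$. Their modification is therefore essential to their conclusion. Theorem 4 obtains stationarity by a cheaper change, which requires no joint draw.

The negative results are worst-case statements. The predictors are designed for the purpose, and the sample sizes required by the proofs are very large, so there is no conflict with the good performance reported for XBART. Theorem 3 concerns the forest together with its leaf values. It does not determine the long-run behavior of averaged predictions at fixed $n$, nor whether the chain is transient or null recurrent.

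The condition $L\ge10$ comes from the choice of correlations in (5), and the smallest unstable ensemble is not known. It also remains open whether the gap of a factor 3 between Theorems 1 and 2 can be closed, and whether divergence can occur with independent predictors or with variable subsampling.

## Appendix A. The dominant root (Lemma 1)

The choice of $\phi$ gives $\cos L\phi=0$ and $\cos((L-1)\phi)=-\sin\phi$. Summing the geometric series in (5),
$$
2(1-2z\cos\phi+z^2)F(z)=Q(z)-z^{L+1}\sin\phi,\tag{13}
$$
where
$$
Q(z)=2-3z\cos\phi+z^2=(1-z)(2-z)+3z(1-\cos\phi).
$$
The factor multiplying $F$ vanishes only on the unit circle. Since $\phi\le3\pi/20$, we have $\cos\phi>8/9$ and $\tan(\phi/2)<1/3$.

On $[0,1]$, the right side of (13) has negative derivative. At $z=1$ it equals $3(1-\cos\phi)-\sin\phi<0$. At $z=4/5$ it is at least $0.24-(4/5)^{11}>0$. So it has a simple zero $z_*\in(4/5,1)$. Put $\lambda=1/z_*$.

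For $z=re^{i\vartheta}$ with $0<r\le1$, regard $|Q(z)|^2$ as a function of $x=\cos\vartheta$. Using $2+r^2\ge3r$, its derivative is
$$
-6r(2+r^2)\cos\phi+16r^2x\le r^2(16-18\cos\phi)<0.
$$
Thus $|Q(z)|\ge Q(r)$, with equality only at $z=r$. If $0<|z|\le z_*$ and $z\ne z_*$, then
$$
|Q(z)|\ge Q(|z|)\ge|z|^{L+1}\sin\phi,
$$
and at least one inequality is strict. Hence $z$ is not a zero of $F$.

Finally, let $L\to\infty$, so that $\phi\sim\{\log L/(3L)\}^{1/2}$. For a constant $A>0$, take the positive $z$ with $z^L=A(\log L/L)^{1/2}$. Then $1-z\sim\log L/(2L)$, and
$$
Q(z)\sim\frac{\log L}{L},\qquad z^{L+1}\sin\phi\sim\frac{A}{\sqrt3}\,\frac{\log L}{L}.
$$
The right side of (13) is eventually positive if $A<\sqrt3$ and negative if $A>\sqrt3$. By monotonicity, $z_*^{2L}\sim3\log L/L$. $\square$

## Appendix B. Doubling the scale (Lemma 3)

Take an arbitrary sequence, indexed by $n$, of responses, scales $S\ge S_0$ and initial states in $\mathcal G(S)$. It suffices to show that the chain is in $\mathcal G_{2S}$ after $k_0$ sweeps with probability tending to one, where $k_0$ does not depend on the sequence.

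The algorithm is unchanged if $y$, the leaf values and $\sigma$ are divided by $S$, while $\tau,b_\sigma,b_\tau$ are divided by $S^2$. We may therefore assume that $S=1$ and that $\|y\|,b_\sigma,b_\tau\le1/n$. Number the initial trees $J+1,\dots,J+L$, and put $d_t=g_t-G_t$.

Suppose that each of the $L$ trees preceding update $t$ has its four prescribed cells, with probability tending to one, and satisfies $d_j=O_p(\varepsilon)$. This is true initially. Then $\sigma_{t-1}^2\to Vc_{t-1}^2$ in probability. The leaf values of tree $j$ tend to $\pm c_j$, so each draw of $\tau$ satisfies $\log\tau=O_p(1)$. By (6), Lemma 2 applies with $Y$ replaced by zero, and it gives
$$
d_t=-\sum_{k=1}^{L-1}\ \sum_{\chi\in\{1,u_t,v_t,a_t\}}\langle\chi,d_{t-k}\rangle\chi+o_p(\varepsilon).\tag{14}
$$
In particular $d_t=O_p(\varepsilon)$, so (14) holds by induction for every fixed $t>J+L$.

For $1\le k<L$, the inner products between $\{1,u_t,v_t,a_t\}$ and $\{1,u_{t-k},v_{t-k},a_{t-k}\}$ tend to zero, except that $\langle1,1\rangle=1$ and $\langle a_t,a_{t-k}\rangle\to\rho_k$. Hence, for $t>J+L$,
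$$
d_t=\varepsilon(p_t+q_ta_t)+o_p(\varepsilon),\qquad \sum_{k=0}^{L-1}p_{t-k}=0,\qquad \sum_{k=0}^{L-1}\rho_kq_{t-k}=0.
$$
The initial values of the two recursions are the coefficients of $1$ and $a_j$ in $d_j/\varepsilon$, and they lie in $[-1,1]$.

The sequence $p_t$ has period $L$ and is bounded by $L$. By Lemma 1, there is $\lambda_1\in(1,\lambda)$ such that $|q_t-zc_t|\le C\lambda_1^t$ for some $z$ with $|z|\le C$. Here $C$ does not depend on $t$, on $n$ or on the initial state. Since $\varepsilon z(G_t-c_ta_t)=o(\varepsilon)$ for fixed $t$,
$$
\|g_t-(1+\varepsilon z)G_t\|_\infty\le C'\varepsilon\lambda_1^t+o_p(\varepsilon).
$$

If $k_0$ is a multiple of 4, then $G_{J+k_0L+l}=\lambda^{k_0L}G_{J+l}$, and the prescribed cells also repeat. Choose such a $k_0$ with
$$
\lambda^{k_0L}\ge3+2C'\lambda_1^{J+(k_0+1)L}.
$$
With probability tending to one, the state after $k_0$ sweeps lies in $\mathcal G(S')$, where $S'=(1+\varepsilon z)\lambda^{k_0L}\ge2$. $\square$

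## Appendix C. Slow return from a large scale (Lemma 4)

Fix a large $n$, with $n\ge64\cdot2^p$, and fix $y$. Constants in this appendix may depend on the data but not on $S$. It suffices to treat initial states in $\mathcal G(S)$.

In every state of $\mathcal G_{S_0}$, the first two trees partition the data differently. We show that, with probability bounded below, all trees partition the data in the same way for a number of sweeps proportional to $S$.

**Step 1: a partition that reproduces itself.** Let $T^*$ be any tree grown until every leaf is forced to stop. There is a vector $h$, constant on the leaves of $T^*$, with the following property: at each internal node, the gain for $h$ of the split in $T^*$ is positive and exceeds that of every other bipartition of the node.

To construct it, put $h_{\mathcal A}=0$ at leaves. At a node $\mathcal A$ with children $\mathcal A_1,\mathcal A_2$, put
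$$
h_{\mathcal A}=\mathbf 1_{\mathcal A_1}+\vartheta_{\mathcal A}(h_{\mathcal A_1}+h_{\mathcal A_2}).
$$
When $\vartheta_{\mathcal A}=0$, only the given bipartition removes all the variance in $\mathcal A$. The property at $\mathcal A$ therefore holds for small $\vartheta_{\mathcal A}>0$. It persists at the descendants, because gains are unchanged by adding a constant and are quadratic under scaling. Take $h$ to be a multiple of the vector at the root with $\|h\|\ge C_*+L+2$, where $C_*$ bounds the sum of the tree norms on $\mathcal G(1)$.

Put $\omega_1=\dots=\omega_{L-1}=1$ and $\omega_L=1-L$, so that $\sum_l\omega_l=0$. By continuity there are $c_*,\theta_0\in(0,1)$ such that, whenever
$$
\|r-S\omega_lh\|\le L\theta_0S\quad\text{for some }l,\tag{15}
$$
each split of $T^*$ has a gain for $r$ that exceeds both zero and the gain of every other bipartition of its node by $c_*S^2$.

Let $M=\tau/S^2+S^2/\tau\ge2$ and $z=S/\sigma$. For a small constant $\theta_1>0$, call an update *quiet* if $M\le\theta_1z$ and the new tree partitions the data as $T^*$ does.

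Assume (15). Since $\log(1+x)\le2\sqrt x$, the terms of (2) other than the gain are $O(M+\sqrt M\,z)$. If $M\le\theta_1z$, then $z\ge2/\theta_1$, and for small $\theta_1$ those terms total at most $c_*z^2/8$ in absolute value. The probability of a different partition is then at most $Ce^{-c_*z^2/4}$. If instead $M>\theta_1z$, then $1<M/(\theta_1z)$. In both cases,
$$
\Pr(\text{the update is not quiet}\mid r,\sigma,\tau)\le C\sigma M/S.\tag{16}
$$

**Step 2: cancelling trees move slowly.** Start from a state in which every tree is $T^*$ and the $l$-th tree is within $\theta_2S$ of $S\omega_lh$ in norm. Here $\theta_2<\theta_0/(4L)$ will be chosen at the end of this step, and the constants $C$ in this step do not depend on it. Then $\|e_0\|\le\|y\|+L\theta_2S$.

Let $\mathcal Q_t$ be the event that updates $1,\dots,t$ are quiet and $\sum_{s=0}^t\|e_s\|\le\theta_0S/2$. For large $S$, $\mathcal Q_0$ holds. By (3), $g_t-g_{t-L}=e_{t-1}-e_t$. On $\mathcal Q_{t-1}$, every current tree is therefore within $\theta_0S$ of its target $S\omega_lh$, and $r_t$ satisfies (15) once $\|y\|\le\theta_0S$.

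Let $P$ be the projection for $T^*$. If $\mathcal Q_{t-1}$ holds and update $t$ is quiet, then
$$
e_t=(I-P)y+(P-H_t)r_t-\xi_t.
$$
Write $M_t$ for the value of $M$ in update $t$. By (1), after decreasing $\theta_1$ if necessary,
$$
\|(P-H_t)r_t\|\le\frac{C\sigma_{t-1}^2S}{\tau}\le\frac{C\sigma_{t-1}^2M_t}{S}\le C\theta_1\sigma_{t-1}\le\frac{\sigma_{t-1}}8.
$$
The conditional mean of $\|\xi_t\|$ is also at most $\sigma_{t-1}/8$, because $T^*$ has at most $2^p\le n/64$ leaves.

Put $E_0=\|e_0\|$. For $t\ge1$, let $E_t=\|e_t\|$ if $\mathcal Q_{t-1}$ holds and update $t$ is quiet, and let $E_t=0$ otherwise. Let $\mathcal H_t$ record the history through $g_t$ together with the value of $\tau$ for update $t+1$, but not $\sigma_t$. From (4), $\mathbb E[\sigma_t\mid\mathcal H_t]\le2(\|e_t\|+\sqrt{b_\sigma})$. Consequently
$$
\mathbb E[E_t\mid\mathcal H_{t-1}]\le\tfrac12E_{t-1}+C,\qquad \mathbb EE_t\le2^{-t}\|e_0\|+2C.\tag{17}
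$$

Let $t'$ be the last multiple of $L$ strictly before $t$, so that $M_t$ is $\mathcal H_{t'}$-measurable. On $\mathcal Q_{t'}$, the sum of squared leaf values lies between two positive constant multiples of $S^2$. Both $\zeta'$ and $1/\zeta'$ have finite mean, since the Gamma shape exceeds one. Thus, on $\mathcal Q_{t'}$, the conditional mean of $M_t$ given the history through $g_{t'}$ is bounded. Iterating (17) back to $t'$ and then integrating over $\tau$ gives
$$
\mathbb E[\sigma_{t-1}M_t;\mathcal Q_{t-1}]\le C\,\mathbb E[(E_{t'}+1)M_t;\mathcal Q_{t'}]\le C(\mathbb EE_{t'}+1).
$$

If $\mathcal Q_N$ fails, then either some update $t\le N$ is not quiet while $\mathcal Q_{t-1}$ holds, or $\sum_{t=0}^NE_t>\theta_0S/2$. By (16), (17) and Markov's inequality,
$$
\Pr(\mathcal Q_N^c)\le C(\|e_0\|+N)/S.
$$
Take $N=L\lfloor\theta_2S\rfloor$. For sufficiently small $\theta_2$ and all large $S$, this bound is at most $1/2$.

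**Step 3: entering such a state.** Start in $\mathcal G(S)$ and rescale as in Appendix B, so that $S=1$ and $\|y\|,b_\sigma,b_\tau\le1/n$. Consider a sweep in which all variables $\zeta_t,\zeta'$ lie in $[1/2,2]$ and, for each $l$, update $l$ produces $T^*$ with values within $\theta_2$ of $\omega_lh$.

Initially, the residual norm and the sum of squared leaf values are bounded above and away from zero. After $l$ of these updates, with $1\le l<L$, the residual norm is bounded above and is at least $l(\|h\|-1)-C_*-1\ge1$. Throughout the sweep, therefore, the inputs $r$ are bounded and the variances used lie in a fixed compact subset of $(0,\infty)$.

The probability of drawing $T^*$ and the density of its leaf values are positive continuous functions of these quantities. The described sweep thus has probability at least some $c_1>0$, independent of $S$ and of the initial state.

By Step 2, with probability at least $c_1/2$, all trees share the partition of $T^*$ at the end of each of the next $\lfloor\theta_2S\rfloor$ sweeps. This proves the lemma with $c=\min(c_1/2,\theta_2)$. $\square$
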